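\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\seeapp}{\par\smallskip\noindent\textbf{Proof:} See the Appendix.\par\medskip}

\begin{document}

\title[When Adaptive Sampling Implies Optimistic Beliefs]{When Adaptive Sampling Implies Optimistic Beliefs:\\ The Limits of the Hot Stove Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Hot Stove Effect is the tendency of learners who sample more of what they like to end up too negative. We determine when it follows from rational learning. Among regular discount sequences with at least three periods, the effect holds for optimal Bayesian learners in every environment if and only if discounting is exponential. Otherwise it can be reversed with three alternatives, though never with two. Under a deadline, rationality makes the expected sample size increase with the initial belief and essentially places no other restriction on its distribution, so that almost three quarters of learners can end up optimistic. We also show that, with three alternatives, Thompson sampling and UCB1 can give averages that are biased upward at a fixed date, contrary to the published conclusion that such algorithms bias averages downward.
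\end{abstract}

\maketitle

\section{Introduction}

A learner who returns to the alternatives that have done well gets many chances to revise a favorable impression and few chances to revise an unfavorable one. The resulting negativity bias is known as the hot stove effect (Denrell and March, 2001). Much of its interest lies in the fact that it requires no error of reasoning: it can arise under an optimal policy of learning (Denrell, 2007; Le Mens and Denrell, 2011).

Denrell (2024) showed that outright avoidance is not needed either. In his two-period model, the size of the second sample increases with the belief formed in the first. The average payoff is then biased downward, and most Bayesian learners end up with a belief below the prior mean. Statisticians have reached a parallel conclusion for averages over any horizon (Starr and Woodroofe, 1968; Nie et al., 2018). The most general version is due to Shin, Ramdas and Rinaldo (2019): the bias is nonpositive whenever the final sample size is a nondecreasing function of each payoff. They list upper confidence bound (UCB) algorithms and Thompson sampling among the rules with this property, and conclude that these rules bias averages downward (see also Shin et al., 2020). Recent work has turned to the size of the bias (Wang, Chen and Lu, 2026).

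The general theorems take the link from high payoffs to a large final sample as a premise. But a learner who chooses among several alternatives does not set the final sample size directly. It also depends on which of the other alternatives are explored, and on how they turn out. Does the hot stove effect follow from sensible learning itself?

In this paper, I answer this question for optimal Bayesian learners within the classical class of regular discount sequences. The effect holds if there are only two alternatives or if discounting is exponential. In every other case with at least three periods it can be reversed (Theorem 1). The reversal occurs even in the standard bandit problem with three normal alternatives and a deadline (Theorem 2). I then identify what rationality does imply about sample sizes, and show that the reversal can be as large as the largest effect in the two-period model (Theorem 3). Finally, I show that Thompson sampling and UCB1 can also produce a positive bias (Theorem 4). The general theorem of Shin et al.\ is correct, but with three alternatives these two algorithms do not satisfy its premise.

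Positive biases were known to arise when the learner samples less after good outcomes, or when the date or the alternative to be reported is selected using the data (Denrell, 2024; Shin et al., 2019). Here the date and the alternative are fixed, and the learner is only trying to obtain high payoffs. The closest precedent for Theorem 1 is the result of Berry and Fristedt (1985) that, among regular discount sequences, index policies are always optimal only under exponential discounting. That result concerns choices and does not determine the sign of any bias.

\section{Illustration}

Consider a \emph{focal} alternative with mean $u$, drawn from a normal prior with mean $m$ and variance $\sigma_u^2>0$. Given $u$, its payoffs $x_1,x_2,\dots$ are independent and normal with variance $\sigma_e^2>0$. Let $\nu=\sigma_e^2/\sigma_u^2$. The learner first observes $k\ge1$ payoffs and forms the belief $b_0=E[u\mid x_1,\dots,x_k]$. She then observes $L_+$ more payoffs if $b_0>m$ and $L_-$ more otherwise. Let $b$ be her final belief and $\bar x$ her final average.

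This is the model of Denrell (2024), except that we allow $L_+$ and $L_-$ to be random, independently of $u$ and the payoffs. Then (see the Appendix)
\begin{align}
P(b>m)&=\tfrac12+\tfrac12\big(E f(L_-)-E f(L_+)\big), & f(n)&=\frac1\pi\arctan\sqrt{\frac{\nu n}{k(k+n+\nu)}},\\
E[\bar x-u]&=C\big(E h(L_-)-E h(L_+)\big), & h(n)&=\frac{n}{k+n},
\end{align}
where $C>0$ does not depend on $L_+$ or $L_-$.

Let $k=2$, $\nu=25$ and $L_-=10$. If $L_+=15$, then 49\% of learners end up with $b>m$, which is the hot stove effect. Suppose instead that $L_+$ is 100 with probability 0.15 and zero otherwise. A good start still raises the expected sample size from 10 to 15. But now 64\% of learners end up with $b>m$, and the average is biased upward.

\section{Intuition}

The functions $f$ and $h$ measure how far a first impression is corrected by $n$ further payoffs. Both are strictly concave, because the first few payoffs do most of the correcting. An optimal learner responds to a different quantity. A more favorable belief makes her prefer plans under which she \emph{expects} to use the focal alternative more often.

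Suppose she has two rival projects and time for only one. Project $A$ is resolved at once and usually succeeds. If it fails, she falls back on the focal alternative for a long time. Project $B$ occupies most of the available time and usually fails, leaving a short spell with the focal alternative. If she thinks well of her fallback, she chooses $A$, and her good impression is seldom tested. If she thinks poorly of it, she chooses $B$, and her bad impression is almost always tested. It is now the positive impressions that persist.

The mechanism requires that the belief about one alternative affect the choice between two others. This is impossible with two alternatives. Under exponential discounting it is excluded because each alternative can be ranked by an index of its own.

\section{General Theorem about Rational Learners}

The learner starts with $k$ payoffs from the focal alternative described above. There are also finitely many \emph{rivals}. The payoffs of a rival are independent draws from an unknown distribution, which is itself drawn from a known prior. We assume only that these payoffs have a finite expected absolute value and that different alternatives are independent.

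At each date $t=1,2,\dots$ the learner chooses one alternative and observes one payoff. An optimal policy maximizes the expected sum of payoffs with summable weights $\alpha_1\ge\alpha_2\ge\dots\ge0$. We consider only dates with $\alpha_t>0$. Let $\gamma_t=\sum_{s\ge t}\alpha_s$. The weights are \emph{regular} if $\gamma_{t+1}/\gamma_t$ is nonincreasing (Berry and Fristedt, 1985), and \emph{exponential} if $\alpha_t=\alpha_1\lambda^{t-1}$ for all $t$ and some $\lambda\in(0,1)$. Exponential weights are regular. So are equal or exponential weights that are cut off at a deadline.

Let $L_t$ be the number of times the focal alternative has been chosen by date $t$. Let $b_t$ and $\bar x_t$ be the belief and the average based on its $k+L_t$ payoffs. We say that the hot stove effect holds at date $t$ if
\begin{equation}
P(b_t>m)\le\tfrac12\qquad\text{and}\qquad E[\bar x_t-u]\le0 .
\end{equation}
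With a fixed sample size, both would be equalities. In Theorems 1 to 3, the parameters $k,m,\sigma_u,\sigma_e$ are arbitrary.

\head{Theorem 1:} i) If the weights are exponential, or if there is only one rival, then (3) holds at every date for every optimal policy.

ii) Suppose the weights are regular but not exponential, and $\alpha_3>0$. For every date $t\ge2$ there are two rivals such that every optimal policy has $P(b_t>m)>1/2$, and there are two rivals such that every optimal policy has $E[\bar x_t-u]>0$.
\seeapp

Thus, for regular weights with $\alpha_3>0$, either half of (3) holds in all environments if and only if discounting is exponential. The reversal does not depend on unusual payoff distributions:

\head{Theorem 2:} Let the weights be equal up to a deadline $T\ge3$. There are two rivals with normal priors and normal payoffs of known variance such that every optimal policy has both $P(b_T>m)>1/2$ and $E[\bar x_T-u]>0$.
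\seeapp

\section{What Rationality Does Imply}

The idea that a better impression leads to a larger sample is correct in expectation. Under a deadline, essentially nothing more can be said about the distribution of the sample size.

\head{Theorem 3:} i) For any weights, rivals and optimal policy, the expected weighted number of focal choices given $b_0$ is nondecreasing in $b_0$. In particular, with equal weights up to a deadline $T$, $E[L_T\mid b_0]$ is nondecreasing.

ii) Let the weights be equal up to a deadline $T\ge2$. Divide the real line into intervals $I_1<\dots<I_J$ of positive length. Let $P_1,\dots,P_J$ be any distributions on $\{0,\dots,T-1\}$ with strictly increasing means, and let $\varepsilon>0$. There are $J$ rivals and a random variable $L$ such that every optimal policy has $P(L_T\ne L)<\varepsilon$, and such that, given $u$ and all focal payoffs, $L$ has distribution $P_j$ when $b_0\in I_j$.
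\seeapp

The numbers in Section 2 are therefore produced, to any accuracy, by an optimal learner with $T=101$. More generally, let $L_-=n$, and let $L_+$ equal $T-1$ with probability $q$ and zero otherwise, where $q(T-1)>n$. As $n\to\infty$ and $q\to0$, equation (1) shows that the share of optimists tends to
\[
\frac12+\frac1{2\pi}\arctan\sqrt{\nu/k}.
\]
This is also the supremum of the share of pessimists in the two-period model. It approaches $3/4$ when payoffs are noisy.

\section{Alternative Learning Models}

One might think that the reversal requires foresight. It does not. Consider two standard algorithms that sample each alternative once and then always choose the one with the highest score. If alternative $j$ has been sampled $n_j$ times with average $\bar y_j$, its score is
\[
\bar y_j+\frac{\xi_j}{\sqrt{n_j}}\quad\text{(Thompson sampling)},\qquad
\bar y_j+\sqrt{\frac{2\ln t}{n_j}}\quad\text{(UCB1)}.
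\]
Here the $\xi_j$ are standard normal noise terms, drawn independently at each date, and $t$ is the number of choices made so far. The first rule is the method of Thompson (1933) for a normal likelihood and a flat prior. The second is due to Auer, Cesa-Bianchi and Fischer (2002). Under both, a higher average can only raise the chance of being chosen next.

\head{Theorem 4:} For each of these algorithms there are three alternatives, each with two possible payoffs, and a fixed date $T$, such that the expected average payoff of the first alternative at date $T$ is strictly above its mean.
\seeapp

For fixed $T$, the choice probabilities of Thompson sampling are continuous in the prior precision. The result thus also holds for a sufficiently diffuse normal prior common to all alternatives. It follows that the list of algorithms in Fact 3 of Shin et al.\ (2019) must be restricted when there are more than two alternatives. For UCB, the difficulty arises only because the bonus changes with the date.

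\section{Implications for Understanding Learning}

Evidence that people sample more of what they like is not enough to predict that they will be too negative. One must also know whether the impression of an alternative changes what else they try. Conversely, widespread optimism need not indicate wishful thinking. Among rational learners who face a deadline, a clear majority can be optimistic about an option that few of those optimists have had occasion to test.

The reversals are existence results. The rivals used in Theorems 1 to 3 have large stakes and nearly equal values. In Theorem 4 the horizon is very long and the bias very small, so that theorem settles the question of sign and says little about typical magnitudes. Irregular weights, such as hyperbolic ones, remain open when there are several rivals.

\section*{Appendix}

We think of the payoffs of each alternative as drawn in advance and revealed in order. Except in the proof of Theorem 4, we subtract $m$ from all payoffs, so that $m=0$.

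\head{Derivation of equations 1 and 2:} The belief after $j$ payoffs is $S_j/(j+\nu)$, where $S_j=x_1+\dots+x_j$. These beliefs form a centered normal martingale with variances $\sigma_u^2j/(j+\nu)$. The beliefs after $k$ and $k+n$ payoffs thus have a positive correlation $r$ with $r^{-2}-1=\nu n/(k(k+n+\nu))$. Their signs differ with probability $(\arccos r)/\pi=f(n)$, whichever sign $b_0$ has. This gives (1).

Later errors have mean zero, so $E[\bar x-u]=E[(S_k/k-u)(1-h(L))]$, where $L$ is the size of the second sample. This gives (2), with $C=E[(S_k/k-u)1\{b_0>0\}]>0$. Both $f$ and $h$ vanish at zero and are increasing and strictly concave.

\head{Lemma 1:} Let $\omega$ be independent of $u$ and the focal payoffs. Let $N\ge k$ be a bounded sample size that is nondecreasing in each $x_i$, and suppose that $\{N>n\}$ is determined by $x_1,\dots,x_n,\omega$. Then the belief and the average based on $N$ payoffs satisfy (3).

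\head{Proof of Lemma 1:} The claim about the average is that of Shin et al.\ (2019). The event $\{N\ge i\}$ does not depend on $x_i$, and $1/N$ is nonincreasing in $x_i$. Hence $E[(x_i-u)1\{N\ge i\}/N]\le0$, and we sum over $i$.

For the belief, let $q_n(s)=P(N>n\mid S_n=s)$. The residuals $x_i-S_n/n$ are independent of $S_n$, so $q_n$ is nondecreasing (the normal case of an observation of Efron, 1965). Given $x_1,\dots,x_n,\omega$, the probability that $S_{n+1}$ and $S_n$ differ in sign is a function $p_n(|S_n|)$. Since $E\operatorname{sign}S_k=0$,
\begin{align*}
E\operatorname{sign}S_N&=\sum_{n\ge k}E\big[1\{N>n\}(\operatorname{sign}S_{n+1}-\operatorname{sign}S_n)\big]\\
&=-2\sum_{n\ge k}E\big[q_n(S_n)\operatorname{sign}(S_n)\,p_n(|S_n|)\big].
\end{align*}
This is at most zero, because $S_n$ is symmetric and $q_n(s)\ge q_n(-s)$ for $s>0$.

\head{Proof of Theorem 1, part i):} We show that $N=k+L_t$ almost surely satisfies the conditions of Lemma 1, with $\omega$ the payoffs of the rivals.

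\emph{Exponential weights.} By the index theorem (Gittins, 1979), each alternative has an index that depends only on its own history, and a policy is optimal if and only if it almost surely always chooses a largest index. By translation invariance, the focal index after $n$ payoffs is $S_n/(n+\nu)+c_n$ for constants $c_n$. It ties with a rival's index with probability zero.

Let $Y_n$ be the smallest focal index at the counts $k,\dots,n$. Let $\tau_j(y)$ be the first count, possibly zero or infinite, at which the index of rival $j$ is below $y$. While the focal count is at most $n$, rival $j$ cannot pass the count $\tau_j(Y_n)$. It must have reached that count when the focal alternative is chosen with index $Y_n$. Hence, however ties between rivals are broken,
\[
N>n\iff n-k+1+\textstyle\sum_j\tau_j(Y_n)\le t .
\]
Raising a focal payoff cannot lower $Y_n$, and $\tau_j$ is nonincreasing, as required.

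\emph{One rival.} Let $\Delta_t(n,b,z)$ be the advantage of choosing the focal alternative over the rival at date $t$, with optimal play afterwards. Here $n$ and $b$ are the focal count and belief, and $z$ is the rival's history, with expected next payoff $r(z)$. Comparing the two orders in which one can sample each alternative once gives the recursion of Berry (1972) and Berry and Fristedt (1985):
\[
\Delta_t(n,b,z)=(\alpha_t-\alpha_{t+1})(b-r(z))+E\Delta_{t+1}^+(n+1,b+\zeta_n,z)-E\Delta^-_{t+1}(n,b,z').
\]
The update $\zeta_n$ is normal with a law that does not depend on $b$, and $z'$ is the rival's next history.

By backward induction, $\Delta_t$ is nondecreasing in $b$ when the horizon is finite. Truncating the weights gives the same for an infinite horizon. If $\alpha_t>0$, then $\Delta_t\to\pm\infty$ as $b\to\pm\infty$, since the value of perfect information stays bounded. Moreover, $\Delta_t$ is strictly increasing. This follows from the first term if $\alpha_{t+1}=0$. Otherwise it follows from the second term, which is a normal average of a nonconstant nondecreasing function.

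So an optimal policy almost surely chooses the focal alternative exactly when $b$ exceeds a threshold depending on $(t,n,z)$. Compare two runs with the same rival payoffs, the second with higher focal payoffs. Whenever their focal counts are equal, so are their rival histories. If the first run then chooses the focal alternative, so does the second. Hence the second count never falls below the first.

\head{Now-or-never rivals.} Consider the auxiliary problem in which the only options are one rival and a sure payoff of zero. Call the rival \emph{now-or-never} if
\begin{enumerate}
\item[(a)] the optimal value $\rho$ is positive;
\item[(b)] along the optimal policy, the optimal action at each date is almost surely unique;
\item[(c)] at every date after the first, if the rival is still untried, it is strictly better not to try it.
\end{enumerate}
We call the optimal policy the rival's \emph{plan}. It tries the rival at date 1. For rival $j$, let $L^j_t$ be the number of dates up to $t$ at which the plan takes the sure payoff, and let $D_j$ be the expected total weight of all such dates. Multiplying the payoffs by a positive constant does not change the plan.

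\head{Lemma 2:} Take now-or-never rivals with values $\rho_j$ and distinct $D_j$, and any constants $c_j$. Multiply the payoffs of rival $j$ by $(M+c_j)/\rho_j$. Let $\Pi$ be the policy that selects the $j$ maximizing $c_j+D_jb_0$ and follows its plan, with the focal alternative in place of the sure payoff. As $M\to\infty$, every optimal policy agrees with $\Pi$ up to any fixed date with probability tending to one.

\head{Proof of Lemma 2:} Take an optimal policy for each $M$, and let $F$ be its choice at date 1. Everything the policy observes outside rival $j$ is independent of that rival. It therefore induces a randomized policy in the auxiliary problem for $j$. Write the unscaled value of this policy as $\rho_jP(F=j)-\ell_j$.

Say that the policy \emph{departs} if it deviates from plan $j$ when $F=j$, or tries $j$ when $F\ne j$. By (b) and (c), a first departure at date $s$ costs at least $g_s$. Here $g_s$ is an almost surely positive function of the rival's payoffs that does not depend on $M$ or on the policy. Hence $\ell_j\ge0$ and, for each $\eta>0$,
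\begin{equation}
P(\text{first departure at } s)\le P(g_s<\eta)+\ell_j/\eta .
\end{equation}

Let $W$ be the expected weighted payoff from the focal alternative, so that $|W|\le\gamma_1E|u|$. Set $c_F=D_F=0$ if $F$ is the focal alternative. The value of $\Pi$ is $M+E\max_j(c_j+D_jb_0)$. Optimality thus gives
\begin{equation}
0\le M\,P(F\text{ is focal})+\sum_j\frac{M+c_j}{\rho_j}\,\ell_j\le Ec_F+W-E\max_j(c_j+D_jb_0).
\end{equation}
The right side is bounded. So $P(F\text{ is focal})\to0$ and $\ell_j\to0$. By (4), the policy follows plan $F$ up to any fixed date with probability tending to one.

The plans are independent of $(u,b_0,F)$ and the weights are summable, so $W=E[D_Fb_0]+o(1)$. Now (5) shows that $c_F+D_Fb_0$ falls short of its maximum by an amount that tends to zero in probability. The maximizer is almost surely unique, and the lemma follows.

\medskip
The error $|\bar x_t-u|$ is at most $\max_{i\le k+t}|x_i-u|$, which is integrable. So both quantities in (3) converge to their values under $\Pi$. Take two rivals $A$ and $B$ with $c_A=c_B=0$. By (1) and (2), it is enough to find now-or-never rivals with
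\begin{equation}
D_A>D_B\qquad\text{and}\qquad E\phi(L^A_t)<E\phi(L^B_t),
\end{equation}
where $\phi=f$ to reverse the majority and $\phi=h$ to reverse the bias of the average.

\head{Proof of Theorem 1, part ii):} Normalize $\gamma_1=1$. For $0<x<\alpha_1$ and $\gamma_s>0$, define
\[
H_s(x)=\sum_{i\ge0}\frac{\alpha_{s+i}}{\gamma_s}x^i=1-(1-x)\sum_{i\ge0}\frac{\gamma_{s+i+1}}{\gamma_s}x^i .
\]
By regularity, each ratio $\gamma_{s+i+1}/\gamma_s$ is nonincreasing in $s$, so $H_s(x)$ is nondecreasing in $s$. If $H_1(x)=H_2(x)$, then $\gamma_{i+3}=\gamma_2\gamma_{i+2}$ for all $i\ge0$, and the weights would be exponential. We can therefore choose $a$ with $H_1(x)<a<H_2(x)$. Note that $a>\alpha_1>x$.

We use a rival that may break down, as in Keller and Rady (2015). It is defective with probability $q\in(0,1)$. A sound rival always pays $y=a/(1-q)$. A defective rival pays $y$ with probability $x$ and otherwise fails, with a loss chosen so that its mean is $-1/q$. After a failure it is strictly optimal to stop.

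The expected payoff of trial $i+1$, counted only if there has been no failure, is $w_i=a-x^i$. These numbers increase with $i$ and are positive for $i\ge1$. Trying the rival at dates $s=t_0<t_1<\cdots$ until it fails has value
\[
\sum_i\alpha_{t_i}w_i\le\sum_i\alpha_{t_i}w_{t_i-s}\le\sum_{i\ge0}\alpha_{s+i}w_i=\gamma_s\big(a-H_s(x)\big).
\]
Equality holds exactly when no date after $s$ is skipped. The bound is positive for $s=1$ and negative for $s\ge2$. So the rival is now-or-never, for every $q$ and $x$.

Its plan fails at date $i+1$ with probability $q(1-x)x^i$. For this plan, $D=q(1-x)\Gamma(x)$ and $E\phi(L_t)=q(1-x)Q(x)$, where
\[
\Gamma(x)=\sum_{i\ge0}\gamma_{i+2}x^i,\qquad Q(x)=\sum_{i=0}^{t-2}\phi(t-1-i)x^i .
\]
Suppose $\Gamma=\kappa Q$ on $(0,\alpha_1)$ for a constant $\kappa$. Then $\gamma_{t+1}=0$, and $\alpha_3>0$ forces $t\ge3$. Comparing coefficients gives $\alpha_t=\kappa\phi(1)$ and $\alpha_{t-1}=\kappa(\phi(2)-\phi(1))$. By strict concavity $\alpha_{t-1}<\alpha_t$, a contradiction.

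Hence $Q/\Gamma$ is not constant, and there are $x_A,x_B$ with $\Gamma(x_B)/\Gamma(x_A)<Q(x_B)/Q(x_A)$. Choose $q_A,q_B$ so that $q_A(1-x_A)/(q_B(1-x_B))$ lies strictly between these two ratios. Then (6) holds.

\head{Proof of Theorem 2:} Take unit weights, so that $D_j=EL_T^j$. Consider a rival with prior $N(-z,1)$ and payoff variance $\eta^2$. Let $\psi(z)=E(Z-z)^+$, where $Z$ is standard normal with distribution function $\Phi$.

If $\eta=0$, first trying the rival at date $s$ is worth $-z+(T-s)\psi(z)$. The rival is thus now-or-never for $z$ in the nonempty open interval
\[
I=\{z:T-2<z/\psi(z)<T-1\}.
\]
Its plan leaves $T-1$ dates unused with probability $\Phi(z)$ and none otherwise.

Now fix $z\in I$ and let $\eta>0$. Every policy can be imitated in the noiseless problem by adding artificial noise, so (c) still holds. Trying once and continuing if the payoff is positive has a value that tends to the noiseless optimum as $\eta\to0$. So (a) holds for small $\eta$. Property (b) follows from the one-rival argument above, applied to this normal alternative and the sure payoff: there is a unique finite threshold at each date and count, and beliefs after the first trial have densities. The imitation of the noisy plan is nearly optimal in the noiseless problem. By (4), the law of the number of unused dates therefore converges to the noiseless law as $\eta\to0$.

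Fix $z_B\in I$, and take $\eta_B>0$ so small that $q=EL^B_T/(T-1)$ lies in $\Phi(I)$. A very high first payoff followed by a sufficiently low second one makes the plan try $B$ exactly twice. Thus $L_T^B$ takes the interior value $T-2$ with positive probability. Strict concavity gives $E\phi(L^B_T)>q\phi(T-1)$ for both $\phi=f$ and $\phi=h$. Choose $z_A\in I$ with $\Phi(z_A)$ slightly above $q$, and then $\eta_A>0$ small. Then (6) holds for both functions.

\head{Proof of Theorem 3:} i) This is a revealed-preference argument; compare the convexity of the value in the prior mean in Yu (2011). Given the initial payoffs, describe a policy in terms of the later focal payoffs minus $b_0$. Their joint law with $u-b_0$ does not depend on $b_0$. Each policy therefore has value $c+Db_0$, where $D$ is its expected weighted number of focal choices. Suppose $(c,D)$ is optimal at $b$ and $(c',D')$ at $b'>b$. Adding the two optimality inequalities gives $(D'-D)(b'-b)\ge0$.

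ii) Take unit weights. We construct a now-or-never rival whose plan leaves a number of unused dates with law close to $P_j$. The rival has a type $n$ drawn from $P_j$. Type 0 always pays 1. A type $n\ge1$ is good or bad with equal probability, and pays $-(2n-1)$ with probability $1-\eta$. Otherwise it pays an amount that reveals its quality. These amounts are chosen so that the mean is $4/\eta$ if it is good and $-4/\eta-2(2n-1)$ if it is bad.

For small $\eta$, the first payoff reveals either the type or the quality. Once the quality is known, it is strictly optimal to continue if it is good and to stop if it is bad. While the quality is unknown, a trial of type $n$ at date $t$, together with the later gains from good news at that trial, is worth
\[
w_n(t)=-(2n-1)+2(T-t)=2(T-t-n)+1 .
\]
Trials scheduled at dates $t_0<t_1<\cdots$ are worth $\sum_i(1-\eta)^iw_n(t_i)$. The $w_n(t)$ are nonzero integers, positive exactly when $t\le T-n$. So for small $\eta$ the unique best continuation is to keep trying through date $T-n$ and then to stop.

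Let $V(s)$ be the value of first trying the rival at date $s$. As $\eta\to0$, it tends to the $P_j$-average of $T-s+1$ for type 0 and of $w_n(s)+\sum_{t>s}w_n(t)^+$ for type $n\ge1$. This limit is at least 1 at $s=1$, and it falls by at least 1 with each date.

Finally, with a small probability $\delta$, replace the rival by one that always pays $-R$, where $(1-\delta)V(1)-\delta R=1/4$. For small $\delta$ we have $R>2T$, so this case is recognized at the first trial. Starting at date 1 is now worth $1/4$, and starting later has negative value. The rival is thus now-or-never. With probability at least $1-\delta-T\eta$, its plan leaves exactly $n$ dates unused.

For small $\delta$ and $\eta$ we have $D_1<\dots<D_J$. Choose the $c_j$ so that consecutive lines $c_j+D_jb$ cross at the endpoints of the intervals. Let $L$ be the type of rival $j$ when $b_0\in I_j$, and apply Lemma 2.

\head{Proof of Theorem 4, UCB1:} Write $c_t=\sqrt{2\ln t}$. The first (focal) alternative pays $u+\delta e_i$, where $u=-c_8/2$ and the $e_i$ are independent fair signs. Rival $A$ pays $a\in(-0.161,-0.159)$ with probability $\varepsilon$, and otherwise a jackpot of $4GT$. Rival $B$ pays 0 with probability $\varepsilon$, and otherwise a jackpot of $G$. Here $G$ is large and $T=\lceil e^{1.28G^2}\rceil$, so that $c_T=1.6G+o(1)$. Once $A$ pays a jackpot, it is chosen until date $T$.

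Choose $a$ and $G$ outside countable sets so that, when $\delta=0$, the focal score never ties with that of $A$ before $A$'s first jackpot, nor with that of $B$ after $B$'s first jackpot. In the absence of jackpots, the scores for $\delta=0$ and $a=-0.16$ are as follows. The choices are the same for every allowed $a$.
\[
\begin{array}{cccccc}
t&(n_1,n_A,n_B)&\text{focal}&A&B&\text{choice}\\\hline
3&(1,1,1)&0.463&1.322&1.482&B\\
4&(1,1,2)&0.645&1.505&1.177&A\\
5&(1,2,2)&0.774&1.109&1.269&B\\
6&(1,2,3)&0.873&1.179&1.093&A\\
7&(1,3,3)&0.953&0.979&1.139&B\\
8&(1,3,4)&1.020&1.017&1.020&\text{tie}
\end{array}
\]
Let $\Omega$ be the event that the first three payoffs of $A$ and the first four of $B$ contain no jackpot. Outside $\Omega$, no tie involving the focal alternative affects a choice. Since $T$ is finite, for small $\delta$ the choices there do not depend on the $e_i$, and the contribution to the bias is zero.

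Given $\Omega$, all later rival payoffs up to date $T$ are jackpots with probability at least $1-2T\varepsilon$. Consider this case.

If $e_1=1$, the focal alternative wins the tie. At $t=9$ the scores are $0.463$, $a+1.210$ and $1.048$, so $A$ is chosen and pays a jackpot. The final focal count is 2.

If $e_1=-1$, then $B$ is chosen, and its average is at least $G/5$ from then on. It is chosen as long as $c_t<G/5$, and its score is $G+o(1)$ afterwards. Since $1.6/\sqrt3<1<1.6/\sqrt2$, rival $A$ is never chosen again, and the final focal count is 3.

The expected error of the average in this case is $\frac12\cdot\frac\delta2-\frac12\cdot\frac\delta3=\delta/12$. The error is never below $-\delta$. The total bias is therefore positive for small $\varepsilon$.

\head{Proof of Theorem 4, Thompson sampling:} Each alternative has two equally likely payoffs. The focal alternative pays $-d$ or $-2d$, where $d\ge1$. Rival $A$ pays 1 or a jackpot of $\pi G$. Rival $B$ pays 0 or a jackpot of $2G$. Let $T=\lceil e^{11G^2/8}\rceil$, and let $N_t$ be the focal count at date $t$. We first let $G\to\infty$ with $d$ fixed, and then take $d$ large.

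Let $\tau$ be the first date $t\ge3$ by which a jackpot has been seen. The choices up to $\tau$ do not depend on $G$. At each date from 4 to $\tau$ a rival is chosen with probability at least $1/2$, so $E\tau\le7$.

\smallskip
\emph{Step 1: the final count.} Let $v_i$ be $\pi$ times the share of jackpots among the first $i$ payoffs of $A$, and define
\[
\beta(n)=\max_{i\ge n}\ i\,\big((1-v_i)^+\big)^2 .
\]
Since $v_i\to\pi/2$, only finitely many terms are nonzero. Since $\pi$ is transcendental, a term equals 2 only if $i=2$ and $v_2=0$. Let $n_0$ be the count of $A$ at date $t_1=\lceil e^G\rceil$. We claim that, with probability tending to one,
\begin{equation}
N_T=\max(N_\tau,2)\ \text{ if }\beta(n_0)\le2,\qquad N_T=\max(N_\tau,3)\ \text{ if }\beta(n_0)>2 .
\end{equation}

Condition on the focal payoffs, the positions of the jackpots, and the run up to $\tau$. All statements in this step hold with probability tending to one. They rest on the estimate $P(\xi>y)=e^{-y^2/2+O(\ln y)}$ as $y\to\infty$. ``Many'' means a number that tends to infinity with $G$.

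Up to $t_1$, all noise terms are $o(G)$. A rival that has paid a jackpot keeps an average of at least a fixed positive multiple of $G$. Hence no alternative without a jackpot is chosen in $(\tau,t_1]$.

Up to $T$, all noise terms are at most $1.7G$ in absolute value, since $1.7^2>11/4$. Fix $K$ so that, at all counts $i\ge K$, we have $v_i>1$, the score of $A$ lies in $[1.5G,1.6G]$, and the score of $B$ is at most $1.6G$. If $n_0<K$, then $B$ has count $e^G-O(1)$ at $t_1$. By the law of the iterated logarithm, its score is then $G+o(1)$ at all later dates. In either case, the best rival score after $t_1$ is at least $G-o(1)$.

It follows that the focal alternative is not chosen after $\tau$ at a count of 3 or more, because $1.7/\sqrt3<1$. It does reach count 2. Indeed, its noise exceeds $1.62G$ at many dates, since $1.62^2<11/4$. While its count is 1, it can lose on such a date only to a rival with count below $K$, and this happens at most $2K$ times. It remains to decide whether it is chosen at count 2.

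Suppose $\beta(n_0)>2$, with the maximum attained at $i$. Then $n_0\le i<K$, so $B$ has score $G+o(1)$. Fix $s$ with $2<s<\min(\beta(n_0),11/4)$. Up to date $e^{sG^2/2}$, the noise of $A$ is never large enough for it to be chosen at count $i$. In the same period, the focal noise exceeds $\sqrt2(G+2d+1)$ at many dates. On these dates the focal alternative beats $B$ if its count is at most 2, and it loses to $A$ at most $i$ times. So it reaches count 3.

Suppose $\beta(n_0)\le2$. Once $A$ has count $K$, the focal alternative cannot be chosen at count 2, because $1.7/\sqrt2<1.5$. So assume $n_0<K$, and let $t_2=e^{G^2}$. Up to $t_2$ the focal noise stays below $\sqrt2(G+\frac12)$, so the focal alternative loses to $B$ at count 2. The noise of $A$ exceeds $\sqrt2(G-\frac12)$ at many dates in $(t_1,t_2]$. On these dates the score of $A$ exceeds $G+\frac12$ at every count $i\in[n_0,K)$. For $i=2$ and $v_2=0$, this holds because its average is 1. In all other cases it holds because $v_i+\sqrt{2/i}>1$. Thus $A$ is chosen on all but at most one of these dates, and reaches count $K$ by $t_2$. This proves (7).

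If a jackpot occurs in the first three dates, then $N_\tau=1$, and $n_0$ is determined by the rivals alone with probability tending to one. This case contributes $o(1)$ to the bias. From now on we condition on the other case, which has probability $1/4$. There the condition $\beta(n_0)\le2$ becomes, in the limit, the event
\[
\mathcal E=\{A\text{ pays the first jackpot}\}\cup\{\beta(\text{count of $A$ at }\tau)\le2\},
\]
which does not depend on $G$.

\smallskip
\emph{Step 2: the order of the rivals matters.} Remove the focal alternative after date 3. Let $\omega_A$ and $\omega_B$ be the probabilities of $\mathcal E$ when the next choice is $A$ and $B$, respectively. We claim that $\omega_A>\omega_B$.

Before a jackpot, the choice probabilities depend only on $(n_A,n_B)$. Attach one independent choice to each such pair, and use the same choices and payoffs in both runs. The two lattice paths merge if they meet, so the path that starts with $A$ is always at least as far along in $A$. Since $\beta$ is nonincreasing, $\mathcal E$ occurs for this path whenever it occurs for the other.

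For strictness, let the first jackpot of $B$ be its second payoff, and let that of $A$ be its fourth. If $B$ goes first, $\mathcal E$ fails, because $\beta(1)\ge3$. If $A$ goes first and is chosen twice more, which has positive probability, $\mathcal E$ occurs.

\smallskip
\emph{Step 3: the focal payoff affects the order.} Let $\theta_1,\theta_A,\theta_B$ be the scores at date 4, and let $r=P(\theta_A>\theta_B)=\Phi(1/\sqrt2)>1/2$. Let $p$ be the probability that the focal alternative is chosen at date 4, given $x_1=-d$. The event $\theta_A,\theta_B<-d/3<\theta_1$ shows that $p\ge e^{-d^2/3-O(d)}$ as $d\to\infty$.

To be chosen, the focal alternative must beat the count-weighted average of the rival scores. Before a jackpot, that average has nonnegative mean and variance $1/(n_A+n_B)$. Given $x_1=-2d$, the chance of this at date 4 is at most $e^{-4d^2/3}$. At every later date up to $\tau$ we have $1/n_1+1/(n_A+n_B)\le4/3$, so the chance is at most $e^{-3d^2/8}$. Recall that $E\tau\le7$. Hence, outside an event of probability $o(p)$, the focal alternative is chosen during $4,\dots,\tau$ only at date 4 and only if $x_1=-d$.

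Let $r'$ be the probability that $\theta_A>\theta_B$, given that $x_1=-d$ and the focal alternative wins at date 4. Under this conditioning $\theta_1\to-\infty$ in probability, because $P(\theta_1\ge-d/10)\le e^{-0.4d^2}=o(p)$. Given also $\theta_1=z$, the variables $|z|(z-\theta_A)$ and $|z|(z-\theta_B)$ are independent, and both tend to the standard exponential law as $z\to-\infty$. So $r'\to1/2$.

When the focal alternative wins, the rival scores are drawn afresh at date 5. The probability that $A$ is the first rival chosen is therefore $r-pr'+pr+o(p)$ if $x_1=-d$, and $r+o(p)$ if $x_1=-2d$. Write $x_i=u+e_id/2$, with $u=-3d/2$ and $e_i=\pm1$. Uniformly in the signs,
\[
P(\mathcal E\mid e_1,e_2,\dots)=r\omega_A+(1-r)\omega_B+1\{e_1=1\}\,p\,(r-\tfrac12)(\omega_A-\omega_B)+o(p).
\]
By (7), outside an event of probability $o(p)$, the limiting error of the average is $d/2$ times
\[
\frac{e_1+e_2+e_3}{3}+1_{\mathcal E}\,\frac{e_1+e_2-2e_3}{6}.
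\]
The error is always at most $d/2$ in absolute value. Restoring the factor $1/4$, we obtain
\[
\lim_{G\to\infty}E[\bar x_T-u]=\frac{d\,p}{96}\Big((r-\tfrac12)(\omega_A-\omega_B)+o(1)\Big)\qquad(d\to\infty).
\]
The constants $r,\omega_A,\omega_B$ do not depend on $d$. Choosing $d$ large and then $G$ large makes the bias positive.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Auer, P., Cesa-Bianchi, N., and Fischer, P. (2002). Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47, 235--256.

Berry, D. A. (1972). A Bernoulli two-armed bandit. \emph{Annals of Mathematical Statistics}, 43, 871--897.

Berry, D. A., and Fristedt, B. (1985). \emph{Bandit Problems: Sequential Allocation of Experiments}. Chapman and Hall.

Denrell, J. (2007). Adaptive learning and risk taking. \emph{Psychological Review}, 114, 177--187.

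Denrell, J. (2024). Adaptive sampling policies imply biased beliefs: A generalization of the hot stove effect. arXiv:2404.02591.

Denrell, J., and March, J. G. (2001). Adaptation as information restriction: The hot stove effect. \emph{Organization Science}, 12, 523--538.

Efron, B. (1965). Increasing properties of P\'olya frequency functions. \emph{Annals of Mathematical Statistics}, 36, 272--279.

Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. \emph{Journal of the Royal Statistical Society B}, 41, 148--177.

Keller, G., and Rady, S. (2015). Breakdowns. \emph{Theoretical Economics}, 10, 175--202.

Le Mens, G., and Denrell, J. (2011). Rational learning and information sampling: On the ``naivety'' assumption in sampling explanations of judgment biases. \emph{Psychological Review}, 118, 379--392.

Nie, X., Tian, X., Taylor, J., and Zou, J. (2018). Why adaptively collected data have negative bias and how to correct for it. \emph{AISTATS}. arXiv:1708.01977.

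Shin, J., Ramdas, A., and Rinaldo, A. (2019). Are sample means in multi-armed bandits positively or negatively biased? \emph{NeurIPS}. arXiv:1905.11397.

Shin, J., Ramdas, A., and Rinaldo, A. (2020). On conditional versus marginal bias in multi-armed bandits. \emph{ICML}. arXiv:2002.08422.

Starr, N., and Woodroofe, M. B. (1968). Remarks on a stopping time. \emph{Proceedings of the National Academy of Sciences}, 61, 1215--1218.

Thompson, W. R. (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25, 285--294.

Wang, L., Chen, Y., and Lu, J. (2026). Sharp characterization of bias in post-bandit inference. arXiv:2608.01069.

Yu, Y. (2011). Structural properties of Bayesian bandits with exponential family distributions. arXiv:1103.3089.

\endgroup
\end{document}
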